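# The Leave-Pair-Out Capacity of Ridge Regression and Other Linear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

How large an error detecting code can ridge regression realize? Consider $n$ data, of which $w$ are labeled with one, where $2\le w\le n/2$. The labelings on which an algorithm makes at most $W$ errors in leave-pair-out cross-validation (LPOCV) form a light constant weight code. We determine the maximal size of this code for algorithms whose predictions are linear in the training labels, up to absolute constant factors and for all $n$, $w$ and $W$. Ridge regression on suitable inputs attains this order throughout. When the AUC is bounded away from $1/2$, linearity costs a factor of order $\sqrt w$ against unrestricted algorithms. It follows that the best LPOCV test valid for all linear algorithms has critical AUC $1/2+\Theta(w^{-1/3})$. It also follows that a quadratic function on $\{0,1\}^n$ has $O(2^n/n^{3/2})$ strict local minima under changes of at most two coordinates. This bound is sharp and extends the Sárközy–Szemerédi theorem.

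## 1 Introduction

A high cross-validation score is evidence of signal only if random labels would rarely produce it. Pahikkala et al. (2021) study this issue for **leave-pair-out cross-validation** (LPOCV), an estimate of the area under the ROC curve (AUC). For a sample with $w$ ones and $n-w$ zeros, each of the $N=w(n-w)$ differently labeled pairs is held out in turn, and the wrongly ordered pairs are counted. They identify learning algorithms with orientations of the Johnson graph, and the sets of labelings with at most $W$ errors with **$W$-light constant weight codes**. The maximal size $L(W,n,w)$ of such a code yields a significance test valid for every algorithm.

That test is very conservative, and its authors do not expect practical algorithms to behave like optimal codes. They therefore tabulate critical values by simulating ridge regression and $k$-nearest neighbors on a few input distributions. They also suggest restricted classes of algorithms as a subject for further work.

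Both simulated methods are **linear**: once the inputs are fixed, their predictions are linear functions of the training labels. We ask what this property alone implies. How large can the light code of a linear algorithm be, if nothing is assumed about the inputs? The following example shows that the inputs matter a great deal.

**Example 1.** Let $n=1000$ and $w=500$. For a fixed prediction function, the Wilcoxon–Mann–Whitney (WMW) test at level $0.05$ rejects from an AUC of about $0.53$. Now split the indices into two batches of 500. By Lemma 2 below, there are inputs on which ridge regression has LPOCV AUC exactly $0.75$ whenever each batch contains 250 ones. A random labeling has this property with probability $\binom{500}{250}^2/\binom{1000}{500}\approx0.0504$.

Write $\delta=1-2W/N$, so that $W$ errors correspond to an AUC of $(1+\delta)/2$. For $\delta>0$, the largest fraction of labelings with at most $W$ errors has order $(W+w)/N$ when all algorithms are allowed. We show that for linear algorithms, and already for ridge regression, its order is
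$$
\frac{W+w}{N}\,\min\Big\{1,\frac1{\sqrt{w\delta^3}}\Big\}.
$$
With balanced classes, the largest probability of a perfect score thus has order $n^{-3/2}$, against $n^{-1}$ for optimal codes. Near chance level, the worst null distributions live on the scale $n^{-1/3}$, against $n^{-1/2}$ for the WMW statistic.

The closest earlier result for zero errors is due to Spink (2013), who proved Holzman's conjecture that a quadratic function on $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima. His argument also bounds the number of labelings on which a linear algorithm has no leave-one-out errors, but this bound is vacuous for words of constant weight. Hastings (2016) considered optima under simultaneous changes of several coordinates and constructed functions with many of them. For the square of an affine function, counting the isolated zeros in the Johnson graph is a form of the **Erdős–Moser problem** (Sárközy and Szemerédi, 1965; Halász, 1977; Stanley, 1980). Those results concern one linear form, whereas a linear algorithm may use an unrelated form for every held-out pair. For general quadratic functions on the Johnson graph, we know of no earlier bound of smaller order than the one valid for all codes.

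For nonzero errors, the closest results concern second moments. Estimates through stability go back to Rogers and Wagner (1978), and the version for threshold functions that we use appears in Diakonikolas et al. (2009) and Harsha et al. (2014). Nachum et al. (2025, 2026) show that majority vote on random labels has $k$-fold cross-validation variance of order $\sqrt k/n$. Du et al. (2026) find sharp second moment bounds for $k$-fold cross-validation with unrestricted algorithms. In our setting, the second moment gives the tail bound $O(w^{-1/2}\delta^{-2})$. This is too large by a factor of order $n$ at zero errors, and it places the critical value on the wrong scale $w^{-1/4}$.

Section 2 fixes the definitions. Section 3 states and proves the main theorem. Section 4 applies it to critical values and to local minima, and Section 5 discusses what remains open.

## 2 Preliminaries

We define linear algorithms in Section 2.1 and the quantities to be bounded in Section 2.2.

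### 2.1 Notation and Basic Definitions

Throughout, $2\le w\le n/2$ and $N=w(n-w)$. We identify a binary word with the set of positions of its ones, so that $S(n,w)$ is the family of $w$-subsets of $[n]=\{1,\dots,n\}$. We write $y+l$ and $y-k$ for adding and removing one element. The Johnson graph $J(n,w)$ has vertex set $S(n,w)$, and it joins $y$ to $y-i+j$ whenever $i\in y$ and $j\notin y$.

The inputs are fixed and regarded as a part of the algorithm. Suppose that $i$ and $j$ are held out. The training labels are then described by a set $T\in S(n,w-1)$ that avoids $i$ and $j$. If $f$ is the prediction function learned from them, put
$$
h_{ij}(T)=\operatorname{sgn}\big(f(i)-f(j)\big),\qquad\text{so that}\qquad h_{ji}(T)=-h_{ij}(T). \tag{1}
$$
Here $\operatorname{sgn}0=0$.

**Definition 1 (LPOCV).** For $y\in S(n,w)$, the number of LPOCV errors and the centered score are
$$
U(y)=\sum_{i\in y}\sum_{j\notin y}\frac{1-h_{ij}(y-i)}2,\qquad
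Z(y)=1-\frac{2U(y)}N=\frac1N\sum_{i\in y}\sum_{j\notin y}h_{ij}(y-i).
$$

As in Pahikkala et al. (2021), a tie counts as half an error. The LPOCV AUC equals $(1+Z)/2$.

**Definition 2 (linear algorithm).** An algorithm is *linear* if for all $i\ne j$ there are real numbers $c^{ij}$ and $a^{ij}_k$ such that, for all $T$,
$$
h_{ij}(T)=\operatorname{sgn}\Big(c^{ij}+\sum_{k\in T}a^{ij}_k\Big).
$$

The coefficients may depend on the inputs in any way. The definition covers nearest neighbor averages, kernel smoothers, principal component regression and kernel ridge regression, provided that their hyperparameters are chosen without the labels.

In particular, let $G$ be the Gram matrix of the inputs and $D=[n]\setminus\{i,j\}$. **Ridge regression** with parameter $\lambda>0$ predicts
$$
f(i)=G_{iD}(G_{DD}+\lambda I)^{-1}\mathbf 1_T, \tag{2}
$$
and likewise for $j$.

### 2.2 Null Hypothesis and Capacity

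Under the null hypothesis, the labeling $Y$ is uniform on $S(n,w)$.

**Definition 3 (linear LPO capacity).** For an integer $W\ge0$, let $L_{\rm lin}(W,n,w)$ be the maximum of $|\{y:U(y)\le W\}|$ over all linear algorithms. Let $L_{\rm RR}(W,n,w)$ be the maximum for ridge regression over all choices of $n$ inputs in $\mathbb R^n$.

By rescaling the inputs, $L_{\rm RR}$ does not depend on $\lambda$. After division by $\binom nw$, these numbers are the largest null probabilities of at most $W$ errors in the two classes. The unrestricted counterpart $L(W,n,w)$ is the largest number of vertices of outdegree at most $W$ in an orientation of $J(n,w)$.

For a real function $\phi$ on a finite set, $\|\phi\|$ denotes its root mean square.

## 3 Combinatorial Analysis of Linear Algorithms

Section 3.1 contains the main theorem and two lemmas on the Johnson graph. The upper bounds are proved in Section 3.2 and the matching constructions are given in Section 3.3.

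### 3.1 Linear Algorithms and the Johnson Graph

**Theorem 1.** *Let $0\le W<N/2$ be an integer, and put*
$$
\delta=1-\frac{2W}N,\qquad \Phi=\frac{W+w}{N}\min\Big\{1,\frac1{\sqrt{w\delta^3}}\Big\}.
$$
*Then, with an absolute constant $c>0$,*
$$
c\,\Phi\binom nw\le L_{\rm RR}(W,n,w)\le L_{\rm lin}(W,n,w)\le550\,\Phi\binom nw .
$$

For $W\ge N/2$ both capacities equal $\binom nw$, since orthogonal inputs make every pair a tie.

Our first lemma holds for all algorithms. For constant $\phi$ it is a Hoffman-type ratio bound, whose case $w=2$ is Lemma 1 of Pahikkala et al. (2021). The factor $\sqrt w$ will be gained through the choice of $\phi$.

**Lemma 1.** *Let $\mathcal C=\{y:U(y)\le W\}$. Suppose that $\phi:S(n,w-1)\to\mathbb R$ and $\beta>0$ satisfy $\frac1w\sum_{k\in y}\phi(y-k)\ge\beta$ for all $y\in\mathcal C$. Then*
$$
\frac{|\mathcal C|}{\binom nw}\le\frac{2W+w}{w(n-w+1)}\cdot\frac{\|\phi\|^2}{\beta^2}\le\frac{2(W+w)}{N}\cdot\frac{\|\phi\|^2}{\beta^2}.
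$$

*Proof.* By (1), each edge of $J(n,w)$ contributes a total of one error to its two ends. Hence $\mathcal C$ spans at most $W|\mathcal C|$ edges.

For $T\in S(n,w-1)$, let $d(T)$ count the members of $\mathcal C$ that contain $T$. Then $\sum_Td(T)=w|\mathcal C|$, and $\sum_T\binom{d(T)}2$ is the number of edges spanned by $\mathcal C$. Thus $\sum_Td(T)^2\le(2W+w)|\mathcal C|$. By the Cauchy–Schwarz inequality,
$$
(\beta w|\mathcal C|)^2\le\Big(\sum_Td(T)\phi(T)\Big)^2\le(2W+w)\,|\mathcal C|\binom n{w-1}\|\phi\|^2 .
$$
Finally, $\binom n{w-1}=\frac w{n-w+1}\binom nw$. ∎

The second lemma shows that ridge regression can orient the Johnson graph along any quadratic function.

**Lemma 2.** *Let $V:S(n,w)\to\mathbb R$ be given by a polynomial of degree at most two in the labels. There are unit vectors $x_1,\dots,x_n\in\mathbb R^n$ on which ridge regression, for every $\lambda>0$, has the following properties.*

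1. *If $V(T+i)\ne V(T+j)$, then $h_{ij}(T)=\operatorname{sgn}\big(V(T+j)-V(T+i)\big)$.*
2. *If the transposition $(i\;j)$ preserves $V$, then $h_{ij}(T)=0$ for all $T$.*

*Proof.* On $S(n,w)$ we have
$$
1=\binom w2^{-1}\sum_{k<l}y_ky_l,\qquad y_k^2=y_k=\frac1{w-1}\sum_{l\ne k}y_ky_l .
$$
Hence $V(y)=\sum_{k<l}e_{kl}y_ky_l$ for a symmetric matrix $e$ with zero diagonal. By averaging, we may assume that $e$ is invariant under all permutations that preserve $V$.

For small $\varepsilon>0$, the matrix $G=I-\varepsilon e$ is positive definite, so it is the Gram matrix of unit vectors in $\mathbb R^n$. By (2),
$$
\begin{aligned}
f(i)-f(j)&=\varepsilon\,(e_{jD}-e_{iD})\big((1+\lambda)I-\varepsilon e_{DD}\big)^{-1}\mathbf 1_T\\
&=\frac{\varepsilon}{1+\lambda}\big(V(T+j)-V(T+i)+O(\varepsilon)\big),
\end{aligned}
$$
uniformly in $\lambda$. There are finitely many triples $(i,j,T)$, so the first property holds for small enough $\varepsilon$. If $(i\;j)$ preserves $V$, then $e_{iD}=e_{jD}$, which gives the second. ∎

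Example 1 is the case $V(y)=(|y\cap B|-250)^2$, where $B$ is one of the batches. When $V(y)=0$, half of the pairs join different batches and are ordered correctly, and the other half are ties.

### 3.2 Upper Bounds for the Linear LPO Capacity

We need three known facts about functions of a uniform $\sigma\in\{-1,1\}^m$. A **threshold function** is the sign of an affine function. We write $\hat g(R)$, $R\subseteq[m]$, for the Fourier coefficients of $g$, and $\partial_sg=\frac12(g|_{\sigma_s=1}-g|_{\sigma_s=-1})$.

**Fact 1.** *A threshold function $g$ of $m$ variables satisfies $\sum_R|R|\,\hat g(R)^2\le\sum_s\mathrm E|\partial_sg|\le\sqrt m$.*

*Proof.* The first sum equals $\sum_s\mathrm E(\partial_sg)^2$, and $|\partial_sg|\le1$. Since $\partial_sg$ does not change sign, $\mathrm E|\partial_sg|=|\hat g(\{s\})|$. Now apply the Cauchy–Schwarz inequality and Parseval's identity. ∎

**Fact 2** (Peres, 2004, Theorem 1.1). *Let $g$ be a threshold function. If $\sigma'$ is obtained by flipping each coordinate of $\sigma$ independently with probability $\eta\le1/2$, then $\mathrm P(g(\sigma)\ne g(\sigma'))\le2\sqrt\eta$.*

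**Fact 3.** *If each real function $g_t$ does not depend on $\sigma_t$, then*
$$
\mathrm E\Big(\sum_t\sigma_tg_t\Big)^2\le\sum_t\sum_R(|R|+1)\,\hat g_t(R)^2 .
$$

*Proof.* The Fourier coefficient of $\sum_t\sigma_tg_t$ at $R$ is $\sum_{t\in R}\hat g_t(R-t)$. Its square is at most $|R|\sum_{t\in R}\hat g_t(R-t)^2$. Sum over $R$. ∎

We first treat scores near chance level.

**Proposition 1.** *For every linear algorithm and every $0<\delta\le1$,*
$$
\mathrm E\,Z(Y)^2\le\sqrt{2/w}\qquad\text{and}\qquad\mathrm P\big(|Z(Y)|\ge\delta\big)\le\frac{20}{\sqrt{w\delta^3}} .
$$

*Proof.* Choose a uniformly random sequence of distinct indices $p_1^+,p_1^-,\dots,p_w^+,p_w^-$ and an independent uniform $\sigma\in\{-1,1\}^w$. Then $Y=\{p_t^{\sigma_t}:t\in[w]\}$ is uniform on $S(n,w)$. Define
$$
g_t(\sigma)=h_{p_t^+p_t^-}\big(\{p_s^{\sigma_s}:s\ne t\}\big). \tag{3}
$$
For fixed indices, $g_t$ is a threshold function of the $w-1$ variables other than $\sigma_t$.

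By (1), we have $\sigma_tg_t=h_{ij}(Y-i)$ with $i=p_t^{\sigma_t}$ and $j=p_t^{-\sigma_t}$. Given $Y$, this pair is uniform on $Y\times([n]\setminus Y)$. Therefore
$$
Z(Y)=\mathrm E\Big[\frac1w\sum_t\sigma_tg_t\;\Big|\;Y\Big]. \tag{4}
$$
Jensen's inequality and Facts 1 and 3 give $\mathrm EZ^2\le(1+\sqrt{w-1})/w\le\sqrt{2/w}$.

The tail bound is trivial if $w\delta<2$. Otherwise put $\eta=1/(w\delta)$ and $\rho=1-2\eta$. For fixed indices, let $\tilde g_t(\sigma)=\mathrm E[g_t(\sigma')\mid\sigma]$, with $\sigma'$ as in Fact 2. This function does not depend on $\sigma_t$, and its Fourier coefficients are $\rho^{|R|}\hat g_t(R)$. Fact 2 gives
$$
\mathrm E|g_t-\tilde g_t|\le4\sqrt\eta,\qquad
\sum_R(1-\rho^{|R|})\,\hat g_t(R)^2=\tfrac12\mathrm E\big(g_t(\sigma)-g_t(\sigma')\big)^2\le4\sqrt\eta .
$$
Since $(k+1)\rho^{2k}\le1+(1-\rho^k)/(1-\rho)$ for integers $k\ge0$, it follows that
$$
\sum_R(|R|+1)\rho^{2|R|}\hat g_t(R)^2\le1+\frac2{\sqrt\eta}\le\frac3{\sqrt\eta}.
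$$

Insert $g_t=(g_t-\tilde g_t)+\tilde g_t$ into (4). By Jensen's inequality and Fact 3, this splits $Z$ as $Z_1+Z_2$ with $\mathrm E|Z_1|\le4\sqrt\eta$ and $\mathrm EZ_2^2\le3/(w\sqrt\eta)$. Markov's inequality, applied to both parts at $\delta/2$, yields
$$
\mathrm P(|Z|\ge\delta)\le\frac{8\sqrt\eta}\delta+\frac{12}{w\delta^2\sqrt\eta}=\frac{20}{\sqrt{w\delta^3}}. \qquad∎
$$

For few errors we now have two bounds. Lemma 1 with $\phi=1$ gives the order $(W+w)/N$, and Proposition 1 gives $w^{-1/2}$. The central step is to show that the two savings multiply.

The idea is to remove a one from a word with few errors and reinsert it at random. If the comparisons mostly stay as they were, the score remains high, which is rare. If they depend on where the one is reinserted, many of them are close to their thresholds, which is also rare. The remaining possibility is that correct comparisons turn wrong almost regardless of the new position. Then the ones of the word have unusually large coefficients, which is rarer still. A single function $\phi$ detects all three cases.

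**Proposition 2.** *If $W\le N/20$, then every linear algorithm satisfies*
$$
\mathrm P\big(U(Y)\le W\big)\le550\,\frac{W+w}{N\sqrt w}.
$$

*Proof.* For $w<480$ this follows from Lemma 1 with $\phi=1$, so let $w\ge480$.

For each ordered pair $(i,j)$, fix a linear order $\prec_{ij}$ on $[n]\setminus\{i,j\}$ along which $a^{ij}_k$ is nondecreasing. For $k\in T$ and $l\notin T\cup\{i,j\}$ we then have
$$
k\prec_{ij}l\quad\Longrightarrow\quad h_{ij}(T-k+l)\ge h_{ij}(T). \tag{5}
$$
A **probe** of a set $B$ is a sequence $(i,k,j,l,l')$ of distinct indices with $i,k\in B$ and $j,l,l'\notin B$. It is **bad** if $k$ is the last of $k,l,l'$ in the order $\prec_{ij}$. Let $r(B)$ be the fraction of the probes of $B$ that are bad.

For $T\in S(n,w-1)$, define
$$
\psi(T)=\mathrm E\max\{h_{ij}(T-i+l),\,h_{ij}(T-i+l')\},\qquad\phi(T)=\psi(T)+2\big(r(T)-\tfrac13\big).
$$
The expectation is over a uniform $i\in T$ and uniform distinct $j,l,l'\notin T$.

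*Step 1: $\phi$ is large below every word with few errors.* Let $y\in S(n,w)$. The mean of $\psi(y-k)$ over $k\in y$ is an average over $k,i,j,l,l'$ of the quantity
$$
\max\{h_{ij}(y-i-k+l),\,h_{ij}(y-i-k+l')\}\in[-1,1].
$$
The event $k\in\{j,l,l'\}$ has probability $3/(n-w+1)\le3/w$. Conditionally on its complement, $(i,k,j,l,l')$ is a uniform probe of $y$. If the probe is not bad, the maximum is at least $h_{ij}(y-i)$ by (5). If it is bad, the maximum is at least $h_{ij}(y-i)-2$. Hence
$$
\frac1w\sum_{k\in y}\psi(y-k)\ge Z(y)-2r(y)-\frac6w .
$$

Next fix $k_0\in y$. A uniform probe of $y$ contains $k_0$ with probability $2/w$, and a uniform probe of $y-k_0$ contains it with probability at most $3/w$. Conditionally on avoiding $k_0$, the two probes have the same distribution. Thus $|r(y)-r(y-k_0)|\le5/w$.

If $U(y)\le W$, then $Z(y)\ge9/10$, and we obtain
$$
\frac1w\sum_{k\in y}\phi(y-k)\ge Z(y)-\frac23-\frac{16}w\ge\frac15 . \tag{6}
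$$

*Step 2: $\phi$ has small norm.* Using $\max\{a,b\}=\frac12(a+b)+\frac12|a-b|$, write $\psi=\psi_1+\psi_2$ with
$$
\psi_1(T)=\mathrm E\,h_{ij}(T-i+l),\qquad\psi_2(T)=\tfrac12\,\mathrm E\big|h_{ij}(T-i+l)-h_{ij}(T-i+l')\big| .
$$

In the mean of $Z(T+l)$ over $l\notin T$, the terms $h_{lj}(T)$ that hold out $l$ itself cancel by (1). That mean therefore equals $\frac{w-1}w\psi_1(T)$. By Jensen's inequality and Proposition 1,
$$
\|\psi_1\|\le\frac w{w-1}\Big(\frac2w\Big)^{1/4}.
$$

If $T$ is uniform, then $(T-i,i,j,l,l')$ is a uniform choice of a $(w-2)$-set and four further distinct indices. So the mean of $\psi_2$ equals $\mathrm E|\partial_sg_1|$ for each $s=2,\dots,w$, where $g_1$ is the random threshold function in (3). Averaging over $s$ and using Fact 1 bounds this mean by $(w-1)^{-1/2}$. As $0\le\psi_2\le1$,
$$
\|\psi_2\|\le(w-1)^{-1/4}.
$$

Finally, draw a uniform $T$ and then two independent probes of it. Let $\xi$ and $\xi'$ be the indicators that they are bad, each reduced by $1/3$. Then $\|r-\frac13\|^2=\mathrm E\,\xi\xi'$. The probes share an index with probability at most $\frac4{w-1}+\frac9{n-w+1}\le\frac{13}{w-1}$.

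Conditionally on sharing none, their ten entries form a uniform sequence of distinct indices of $[n]$. The entries $k,l,l'$ of the first probe are then exchangeable given the other seven, so $\xi\xi'$ has conditional mean zero. Since $|\xi\xi'|\le4/9$,
$$
\|r-\tfrac13\|^2\le\frac6{w-1}.
$$

For $w\ge480$, the three estimates give $\|\phi\|\le(1.2+1.01+1.05)\,w^{-1/4}$, and hence $\|\phi\|^2\le11/\sqrt w$. By (6), Lemma 1 applies with $\beta=1/5$, and $2\cdot11\cdot25=550$. ∎

**Remark 1.** Property (5) alone makes each $g_t$ monotone in every variable, which is all that Fact 1 needs. Proposition 2 therefore holds for every algorithm that admits orders satisfying (5), whether or not it is linear.

### 3.3 Two Constructions for Ridge Regression

The codes of Graham and Sloane (1980) fix the sum of the positions of the ones modulo $n$. Our first construction fixes such a sum over the integers, which is a condition that a quadratic function can express.

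**Proposition 3.** *For every integer $0\le W<N/2$,*
$$
L_{\rm RR}(W,n,w)\ge\frac{W+w}{16N\sqrt w}\binom nw .
$$

*Proof.* Put $s=\lfloor W/w\rfloor+1$. Then $\max\{1,W/w\}\le s\le n$. Since $n\le2(n-w)$,
$$
\frac sn\ge\frac{W+w}{4N}. \tag{7}
$$
Let $v_k=\lceil k/s\rceil$ and $v(y)=\sum_{k\in y}v_k$. The numbers $v_k$ lie in an interval of length $n/s$, and $Y$ samples them without replacement. So $v(Y)$ has standard deviation at most $\tau/2$, where $\tau=n\sqrt w/s\ge1$.

By Chebyshev's inequality, $v(Y)$ is within $\tau$ of its mean with probability at least $3/4$. This range contains at most $3\tau$ integers, so one of them, say $t$, has probability at least $1/(4\tau)$.

Apply Lemma 2 to $V(y)=(v(y)-t)^2$. If $v(y)=t$, every held-out pair with $v_i\ne v_j$ is ordered correctly, and at most $w(s-1)\le W$ pairs remain. The claim follows from (7). ∎

**Remark 2.** The same weights give the order of the unrestricted capacity:
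$$
\frac{W+w}{8N}\le\frac{L(W,n,w)}{\binom nw}\le\frac{2(W+w)}N\qquad(0\le W<N/2). \tag{8}
$$
The upper bound is Lemma 1 with $\phi=1$. For the lower bound, take the words in the most frequent residue class of $v(y)$ modulo $\lceil n/s\rceil$. They form at least a fraction $s/(2n)$ of all words, and each has at most $W$ neighbors in the class. Direct every edge with just one end in the class towards that end, and use (7).

Near chance level we need a different construction. It builds on the instability of a majority vote at an exact tie, which also drives the lower bounds of Nachum et al. (2025). We reverse the vote and run it in many blocks, ranked so that a tie in a single block suffices to raise the score.

**Proposition 4.** *There is an absolute constant $K_0$ with the following property. If $K\ge K_0$ is even and $9K^3\le w$, then ridge regression on suitable inputs satisfies*
$$
\mathrm P\Big(Z(Y)\ge\frac1{5K}\Big)\ge\frac16\sqrt{\frac{K^3}w}.
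$$

*Proof.* Put $\theta=\sqrt{K^3/w}\le1/3$ and $t=\lfloor(w+1)/K\rfloor$. Given a partition of $[n]$ into blocks $B_1,\dots,B_K$, write $m_a=|y\cap B_a|$ and apply Lemma 2 to
$$
V(y)=\sum_{a=1}^K(2w)^{-a}(m_a-t)^2 .
$$

Let $i\in y\cap B_a$ and $j\in B_b\setminus y$. If $a=b$, the pair is a tie. Otherwise
$$
V(y-i+j)-V(y)=(2w)^{-a}\big(1-2(m_a-t)\big)+(2w)^{-b}\big(1+2(m_b-t)\big).
$$
Both brackets are odd integers of absolute value less than $2w$, so the block with the smaller index determines the sign. Thus $h_{ij}(y-i)=z_{ab}$, where $z_{aa}=0$ and, for $a<b$,
$$
z_{ab}=\operatorname{sgn}\big(1-2(m_a-t)\big),\qquad z_{ba}=\operatorname{sgn}\big(1+2(m_a-t)\big).
$$
For $a<b$, the sum $z_{ab}+z_{ba}$ is $2$ if $m_a=t$ and $0$ otherwise.

Let $P_a=m_a/w$, $Q_a=|B_a\setminus y|/(n-w)$ and
$$
\Delta=\sum_a\Big|P_a-\frac1K\Big|+\sum_a\Big|Q_a-\frac1K\Big| .
$$
Then $\sum_{a,b}|P_aQ_b-K^{-2}|\le\Delta$, and therefore
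$$
Z(y)=\sum_{a,b}P_aQ_bz_{ab}\ge\frac2{K^2}\sum_{a:\,m_a=t}(K-a)-\Delta .
$$
It follows that $Z(y)\ge1/(5K)$ whenever
$$
m_a=t\ \text{ for some }a\le K/2\qquad\text{and}\qquad\Delta\le0.8/K. \tag{9}
$$

Now fix $y$, and assign every index to an independent uniform block. It suffices to show that (9) has probability at least $\theta/6$. Averaging over $y$ then provides one partition for which (9) holds on this fraction of the words. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $n$ and $w$. Note that $w/K\ge9K^2$.

Let $E_a$ be the event $m_a=t$. The count $m_a$ is binomial with parameters $w$ and $1/K$, and $t$ is a mode of it. Given $E_a$, each other count is binomial with parameters $w-t$ and $1/(K-1)$. Both distributions have mean within $1$ of $w/K$ and variance $(1+o(1))w/K$. By the local limit theorem, the largest atom of each is $(1+o(1))q$, where
$$
q=\sqrt{\frac K{2\pi w}}=\frac\theta{K\sqrt{2\pi}} .
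$$
Hence, for $a\le K/2$ and large $K$,
$$
\mathrm P(E_a)=(1+o(1))q,\qquad\sum_{b<a}\mathrm P(E_b\mid E_a)\le(1+o(1))\frac\theta{2\sqrt{2\pi}}\le0.07 .
$$

Bounding each term of $\Delta$ by its root mean square, and using $n-w\ge w$, we get for large $K$
$$
\mathrm E[\Delta\mid E_a]\le(2+o(1))\sqrt{K/w}=(2+o(1))\,\theta/K\le0.7/K .
$$
Condition further on which $t$ elements of $y$ lie in $B_a$. This does not change the distribution of $\Delta$, and it leaves the other assignments independent. Each of them affects $\Delta$ by at most $2/w$ if its index is in $y$, and by at most $2/(n-w)$ otherwise. The Efron–Stein inequality gives $\operatorname{Var}(\Delta\mid E_a)=O(1/w)$. By Chebyshev's inequality,
$$
\mathrm P(\Delta>0.8/K\mid E_a)=O(K^2/w)=o(1).
$$

Split the event (9) according to the first $a$ for which $E_a$ occurs. For large $K$, its probability is at least
$$
\frac K2\,(1-o(1))\,q\cdot0.9=(1-o(1))\frac{0.45}{\sqrt{2\pi}}\,\theta\ge\frac\theta6 . \qquad∎
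$$

*Proof of Theorem 1.* Put $\kappa=\min\{1/\delta,w^{1/3}\}\ge1$, so that $\Phi=\frac{W+w}N\sqrt{\kappa^3/w}$.

If $W\le N/20$, the upper bound follows from Proposition 2. Otherwise $(W+w)/N>1/20$, and Proposition 1 bounds the probability of at most $W$ errors by $20\sqrt{\kappa^3/w}\le400\,\Phi$.

For the lower bound, we may assume that $K_0$ is a positive even integer. If $\kappa<5K_0$, Proposition 3 suffices. Otherwise let $K$ be the largest even integer not exceeding $\kappa/5$. Then
$$
K\ge\max\{K_0,\kappa/10\},\qquad9K^3\le w,\qquad\frac1{5K}\ge\delta .
$$
By Proposition 4, ridge regression can have at most $W$ errors with probability at least $\frac16\,10^{-3/2}\sqrt{\kappa^3/w}$. Since $W+w\le N$, this is at least $\frac16\,10^{-3/2}\,\Phi$. ∎

## 4 Applications

### 4.1 Critical values valid for all inputs

Put $p(y)=\min\{1,\,20(wZ(y)^3)^{-1/2}\}$ if $Z(y)>0$, and $p(y)=1$ otherwise. By Proposition 1, this is a valid $p$-value for every linear algorithm on all inputs. Its rejection threshold has the best possible order, even for ridge regression alone.

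To state this, let $\delta_\alpha(\mathcal F)$ be the infimum of the $\delta>0$ such that $\mathrm P(Z(Y)\ge\delta)\le\alpha$ for every algorithm in the class $\mathcal F$. The critical AUC of the class is $(1+\delta_\alpha(\mathcal F))/2$.

**Corollary 1.** *There is an absolute constant $C_0$ such that, for $0<\alpha\le0.05$ and $\alpha^2w\ge C_0$,*
$$
\tfrac1{18}(\alpha^2w)^{-1/3}\le\delta_\alpha(\mathrm{RR})\le\delta_\alpha(\mathrm{lin})\le8\,(\alpha^2w)^{-1/3}.
$$

*Proof.* The upper bound follows from Proposition 1, since $8^{3/2}>20$.

If $C_0$ is large enough, there is an even $K\ge K_0$ between $3.4(\alpha^2w)^{1/3}$ and $3.5(\alpha^2w)^{1/3}$. It satisfies $9K^3\le386\,\alpha^2w\le w$ and $\frac16\sqrt{K^3/w}>\alpha$. Proposition 4 gives $\delta_\alpha(\mathrm{RR})\ge1/(5K)$. ∎

The test for linear algorithms thus detects any fixed excess of the LPOCV AUC over $1/2$ once $w$ is large enough. In contrast, (8) shows that at these levels the critical AUC for all algorithms is at least $1-8\alpha$, however large the sample is.

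### 4.2 Local minima of quadratic functions

Following Hastings (2016), call a point of $\{0,1\}^n$ a **2-minimum** of a function if every change of one or two coordinates strictly increases its value.

**Corollary 2.** *Consider real polynomials of degree at most two.*

1. *The largest possible number of strict local minima on $J(n,w)$ lies between $1/16$ and $550$ times $\binom nw\big/\big((n-w)\sqrt w\big)$.*
2. *The largest possible number of 2-minima on $\{0,1\}^n$ is $\Theta(2^n/n^{3/2})$.*

*Proof.* For a quadratic $V$, the rule $h_{ij}(T)=\operatorname{sgn}(V(T+j)-V(T+i))$ is a linear algorithm. Its words with zero errors are exactly the strict local minima of $V$ on $J(n,w)$. Proposition 2 with $W=0$ gives the first upper bound, and the polynomial in the proof of Proposition 3 gives the first lower bound.

A 2-minimum of weight $w$ is a strict local minimum on $J(n,w)$. Apply the first part for all $n/4\le w\le3n/4$, complementing the words when $w>n/2$. These weights contribute $O(2^n/n^{3/2})$ points, and the other weights make up an exponentially small fraction of the cube.

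Conversely, every zero of $(\sum_kky_k-t)^2$ is a 2-minimum. For uniform $y$, the integer $\sum_kky_k$ has standard deviation $O(n^{3/2})$. By Chebyshev's inequality, some $t$ gives $\Omega(2^n/n^{3/2})$ zeros. ∎

Taking $V=(\sum_kv_ky_k-t)^2$ with distinct positive $v_k$ recovers the theorem of Sárközy and Szemerédi (1965) that only $O(2^n/n^{3/2})$ subsets can have the same sum. Taking for $V$ the weight of a cut shows that an edge-weighted graph on $n$ vertices has $O(2^n/n^2)$ bisections that are strictly optimal under exchanges of two vertices.

## 5 Discussion and Conclusions

We have determined the order of the LPOCV capacity of linear algorithms for every number of errors, and shown that ridge regression attains it. Linearity is enough for a consistent test that needs no knowledge of the inputs. On the other hand, ridge regression comes within a factor of order $\sqrt w$ of the optimal codes. Critical values simulated on some input distributions therefore need not be valid on others.

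The constants in our upper bounds are too large for small samples, where permuting the labels on the actual inputs remains the practical method. Example 1 shows that some of this conservativeness is unavoidable. Our constructions use inputs of dimension $n$, and we have not determined how the capacity decreases with the dimension. Hyperparameters tuned on the labels and larger hold-out sets are also outside the present analysis.

The exact capacity remains open even for zero errors. In that case the construction of Proposition 3 yields the labelings with the most frequent rank sum, that is, the peak of the Wilcoxon distribution. By Stanley (1980), no other choice of distinct weights $v_k$ gives more words with a common sum. In view of Spink's theorem, one might expect this peak to equal $L_{\rm lin}(0,n,w)$, but it does not.

To see this, let $w=3$ and let $n\ge5$ be prime. For $i<j$, join distinct $k,l\notin\{i,j\}$ by a red edge if $k+l\equiv-i$ and by a blue edge if $k+l\equiv-j\pmod n$. A cycle would alternate in color, and its length $2m\le n$ would satisfy $m(i-j)\equiv0$, which is impossible. On this forest we can choose the coefficients so that $a^{ij}_k+a^{ij}_l$ is $1$ on red edges and $-1$ on blue edges. With $c^{ij}=0$, the resulting linear algorithm has no errors on any of the $(n-1)(n-2)/6$ triples with sum zero, whereas the Wilcoxon peak is $(1+o(1))n^2/8$. We do not know whether the peak is the exact answer for quadratic functions in the first part of Corollary 2.
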